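# Algorithms for Caching and MTS with well-separated queries to a FitF oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdel Sadek and Eliáš (2024) studied algorithms whose queries to a predictor are at least $a$ time steps apart. Separately, they considered the FitF oracle, which recommends an eviction from the algorithm's own cache. We ask how much this oracle helps when its queries are $a$ steps apart, and extend the question to all metrical task systems (MTS). For a large cache, the optimal consistency is exactly $a$ for deterministic algorithms and $(1+o(1))\ln a$ for randomized ones. For weighted caching, consistency $a+1$ is achievable deterministically, and randomization saves at most a constant factor, even with two weights. For $k$-server and general MTS, the randomized consistency is still $\Theta(a)$, but deterministic algorithms have no bound in terms of $a$, already for $a=2$. All our upper bounds are linear in the prediction error.

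## 1 Introduction

In caching, an algorithm holds $k$ pages and serves requests $r_1,\dots,r_T$ online. A request to a missing page is a *page fault*: the page must be loaded at unit cost, and another page must be evicted. In weighted caching, loading page $p$ costs $w_p>0$. In the $k$-server problem, pages are points of a metric space, and replacing one by another costs their distance.

Metrical task systems (Borodin et al., 1992) generalize these problems. The algorithm starts at a state $x_0$ of a metric space. At time $t$, it sees a nonnegative cost function $\ell_t$, chooses a state $x_t$, and pays $d(x_{t-1},x_t)+\ell_t(x_t)$.

A learning-augmented algorithm may also consult a predictor. Its *consistency* is its competitive ratio with correct predictions, and its *robustness* is the ratio with arbitrary ones. *Smoothness* describes the dependence on the prediction error.

A predictor can be slower than the request stream. Abdel Sadek and Eliáš (2024) therefore introduced *well-separated queries*, where any two queries must be at least $a$ steps apart. Their paper contains two prediction setups.

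*Action predictions* (Antoniadis et al., 2020) report the state of an optimal algorithm. With well-separated queries, Abdel Sadek and Eliáš obtain deterministic consistency $O(a)$ for every MTS, and randomized consistency $O(1)$ for caching when $a\le k$.

*The FitF oracle* reports the page of the algorithm's own cache whose next request is furthest in the future. They analyze it only under a bound on the total number of queries.

We study the FitF oracle with well-separated queries. This is the situation of a system which calls a slow learned eviction policy whenever it can and must decide alone in between. The oracle reports an optimal move from the algorithm's current state, and in this form it makes sense for every MTS.

The two setups differ in how they let an algorithm recover. One action prediction identifies all mistakes made since the previous query. One FitF answer settles a single eviction, while $a-1$ new mistakes can occur before the next answer. It is therefore not clear that any bound independent of $k$ is possible.

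### 1.1 Our results

Throughout, queries are at least $a$ steps apart. The error of an answer is the amount by which following it increases the optimal cost, and $\eta$ is the total error of the answers received (Section 2.1). In caching, $\eta$ is at most the number of incorrect FitF answers, which is the measure of Abdel Sadek and Eliáš.

Our algorithms ask only about their own current state. Our lower bounds also allow queries about other states.

**Table 1.** Optimal consistency for $a\ge2$ and $k$ sufficiently large in terms of $a$. The last two rows refer to worst-case metrics.

| Problem | Deterministic | Randomized |
|---|---|---|
| Caching | $a$ | $(1+o(1))\ln a$ |
| Weighted caching | between $a$ and $a+1$ | $\Theta(a)$ |
| $k$-server | $\Theta(k)$ | $\Theta(a)$ |
| MTS | unbounded | $\Theta(a)$ |

We start with two algorithms for caching.

**Theorem 1.1.** *There is a deterministic algorithm for weighted caching with cost at most $(a+1)(\mathrm{OPT}+\eta)+O(ak\,w_{\max})$, where $w_{\max}$ is the largest weight. With unit weights, its cost is at most $a(\mathrm{OPT}+\eta)$.*

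**Theorem 1.2.** *There is a randomized algorithm for caching with expected cost at most $(\ln a+5)\,\mathrm{OPT}+2\,\mathbb E[\eta]$.*

In Theorem 1.2, a wrong answer adds at most 2 to the bound, whatever the values of $a$ and $k$. With unit weights, both algorithms make at most $\mathrm{OPT}+\eta$ queries. Their consistency has the optimal leading constant.

**Theorem 1.3.** *Every deterministic algorithm for caching has consistency at least $\min\{a,(k+1)/2\}$. Every randomized algorithm has consistency at least $\ln b-O(\ln\ln b)$ as $b=\min\{a,k\}\to\infty$.*

Without predictions, weights do not change the asymptotic competitive ratios of caching. Here, they remove the exponential advantage of randomization.

**Theorem 1.4.** *Every randomized algorithm for weighted caching with weights $1$ and $k$ has consistency $\Omega(\min\{a,\log k\})$. The same holds for $k$-server on a weighted star.*

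This is tight for all $a$ and $k$, by Theorem 1.1 and the $O(\log k)$-competitive algorithm of Bansal et al. (2012). Randomized algorithms lose only a further constant factor when we pass to general MTS.

**Theorem 1.5.** *For every MTS, there is a randomized algorithm with expected cost at most $(2ea+1)(\mathrm{OPT}+\mathbb E[\eta])$.*

For $a=1$, following a correct oracle is deterministic and optimal. For $a=2$, the oracle can already be almost worthless to a deterministic algorithm.

**Theorem 1.6.** *For every $k\ge4$ and $\epsilon>0$, there is a bounded metric space on which no deterministic $k$-server algorithm with $a\ge2$ is $(\lfloor k/2\rfloor-\epsilon)$-consistent.*

For comparison, ratio $2k-1$ is achievable without predictions (Koutsoupias and Papadimitriou, 1995), and this was recently improved to $k$ (Coester, Koutsoupias and Zbysiński, 2026).

Our algorithms can be made robust in the usual way, by simulating them alongside a classical algorithm. The method of Blum and Burch (2000) follows the better of the two within a factor $1+\epsilon$ and an additive $O(\mathrm{diam}/\epsilon)$. A deterministic combination loses a factor 9 (see Antoniadis et al., 2020). The queries then concern the simulated state.

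### 1.2 Related work

The closest work is that of Abdel Sadek and Eliáš (2024), discussed above. Im et al. (2022) initiated the study of parsimonious caching, using next-arrival predictions. Shin and Vajanopath (2026) study well-separated action predictions for metric matching.

Several papers make advice scarce at random. Gupta et al. (2022) obtain ratio $\Theta(\log(1/\epsilon))$ for caching when each prediction is independently correct with probability $\epsilon$. Theorem 1.2 has a similar form with $\epsilon=1/a$. It needs no independence assumption, tolerates adversarial errors, and determines the leading constant. Emek et al. (2023) obtain ratio $O(1/\alpha)$ for caching and uniform MTS when advice is available independently with probability $\alpha$. Dallot et al. (2026) study these two problems with a randomly corrupted guide which, like our oracle, answers in the algorithm's place. These results do not cover weighted caching or general MTS.

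For weighted caching with $\ell$ distinct weights, exact next-arrival times give ratio $\Theta(\ell)$ deterministically and $\Theta(\log\ell)$ with randomization (Bansal et al., 2022). Thus two weights are easy in that setup, in contrast with Theorem 1.4.

Coester, Tudose and Turoczy (2026) predict the entire cost-to-go function of an MTS at every step. Our oracle reveals only a move that is optimal for this function. Our error measure is the *advantage* used in reinforcement learning (Kakade and Langford, 2002).

We use two classical tools. Lemma 2.3 is a form of the quasiconvexity of Koutsoupias and Papadimitriou (1995). The auxiliary algorithm in Section 3.3 is the random-priority rule behind Equitable (Achlioptas et al., 2000) and OnlineMin (Brodal et al., 2015). Our contribution there is a bound on how its page faults cluster in time.

## 2 Preliminaries

An algorithm is $\rho$-competitive if its expected cost is at most $\rho\,\mathrm{OPT}$ plus a constant independent of the request sequence. The sequence is fixed in advance. Algorithms may also move between two time steps, paying the usual cost.

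States in caching and $k$-server are sets of $k$ elements. We write $X-p+r$ for $(X\setminus\{p\})\cup\{r\}$, and $x^+$ for $\max\{x,0\}$. For general MTS, we assume that the minima below are attained.

### 2.1 FitF oracle for MTS

Let $V_t(x)$ be the optimal cost of serving steps $t+1,\dots,T$ from state $x$. Thus $V_0(x_0)=\mathrm{OPT}$, and $V_t=0$ for $t\ge T$.

A query at time $t$ is made after seeing the request, and it names a state $x$. The answer is a state $y$, with error
$$\eta_t=d(x,y)+\ell_t(y)+V_t(y)-V_{t-1}(x)\ge0. \tag{1}$$
The answer is *correct* if $\eta_t=0$. Answers may depend on the whole input and on the execution so far. An algorithm is $\rho$-consistent if it is $\rho$-competitive with every oracle that gives only correct answers.

In weighted caching and $k$-server, there is an optimal solution from every state which is *lazy*: it moves only at page faults, replacing one element. Accordingly, a query names a set $X$ with $r_t\notin X$. The answer is an element $p\in X$, standing for $y=X-p+r_t$. For weighted caching, (1) becomes
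$$\eta_t=V_t(X-p+r_t)-\min_{q\in X}V_t(X-q+r_t). \tag{2}$$
With unit weights, $\eta_t\le1$, and a FitF page is a correct answer (Belady, 1966).

The *window* of a query at time $t$ consists of steps $t,\dots,t+a-1$. All steps of a window except the first are *blind*: no query is allowed in them.

**Observation 2.1.** *For every $x$ and $t$, we have $V_t(x)\le V_{t-1}(x)$.*

Indeed, by the triangle inequality, skipping step $t$ does not increase the cost of a solution.

### 2.2 Weighted caching: dead pages and exchanges

A page is *dead* if it is never requested again. The *star* associated with the weights is the metric $d(p,q)=(w_p+w_q)/2$ for $p\ne q$. On this metric, the $k$-server cost of a solution leading from $X$ to $Y$ equals its loading cost plus $(w(X)-w(Y))/2$.

**Observation 2.2.** *In weighted caching, any dead page of the queried set is a correct answer. On the star, this holds for dead pages whose weight is the minimum over all pages.*

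*Proof.* Let $p$ be dead, and suppose that a lazy optimal solution evicts $z\ne p$. Evict $p$ instead and imitate this solution, holding $z$ in place of $p$. If it reloads $z$ and evicts $z'\neq p$, do nothing and set $z:=z'$. If it evicts $p$, move to its cache. The imitation has no larger loading cost. If $p$ has minimum weight, its final cache is also no lighter. ∎

**Lemma 2.3.** *In weighted caching, for all states $X,Y$ and every $p\in Y\setminus X$, there is $q\in X\setminus Y$ such that*
$$V_t(X-q+p)+V_t(Y-p+q)\le V_t(X)+V_t(Y).$$

*Proof.* Take optimal solutions $(X_s)_{s=t}^T$ and $(Y_s)_{s=t}^T$ starting from $X$ and $Y$. A *$Y$-run* of a page is a maximal interval $[i,j]$ during which the page lies in $Y_s\setminus X_s$. Define $X$-runs symmetrically. On the vertices $t,\dots,T+1$, draw an arc $i\to j+1$ for each $Y$-run and an arc $j+1\to i$ for each $X$-run.

Since $|X_s|=|Y_s|$, the cut between $s$ and $s+1$ is crossed equally often in both directions. Hence every vertex has equal indegree and outdegree, and the run of $p$ starting at $t$ lies on a simple directed cycle. For each run on this cycle, transfer its page to the other solution for the duration of the run.

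The cycle also crosses every cut equally often in both directions, so both caches keep size $k$. A requested page belongs to both caches and is unaffected. The cycle visits vertex $t$ once, so at time $t$ we exchange $p$ with a single page $q\in X\setminus Y$.

To compare costs, let $n_s\in\{0,1,2\}$ count the caches containing a fixed page at time $s$. The transfer preserves these numbers. The two solutions together load the page $(n_s-n_{s-1})^+$ times at step $s$, except that they load it once if $n_{s-1}=n_s=1$ and its owner changes. Transferring whole runs creates no new change of owner. ∎

## 3 Caching and weighted caching

In this section, we prove Theorems 1.1 and 1.2. Both algorithms follow the oracle whenever it is available, and they differ in what they do otherwise.

> **Algorithm 1** (with cache $C$). At each page fault:
> 1. If the step is not blind, query the oracle about $C$ and evict its answer.
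> 2. Otherwise, evict the page chosen by a *fallback rule*.
> 3. Load the requested page.

Every page fault lies in a window. We also maintain a *pool* $S$ of pages which the oracle has not rejected. Initially, $S$ is the starting cache. A requested page outside $S$ is added to it, and we call this an *entry*. Each answer of the oracle is deleted from $S$. Pages evicted by the fallback rule stay in $S$, and we always have $C\subseteq S$.

The main lemma says that the algorithm's own mistakes cannot make the oracle's evictions expensive.

**Lemma 3.1.** *Suppose that every query names a subset of the current pool. However these subsets are chosen, the total weight of all entries is at most $\mathrm{OPT}+\eta$.*

The pool starts with $k$ pages and never has fewer. With unit weights, the lemma therefore gives
$$\#\text{queries}\le\#\text{entries}\le\mathrm{OPT}+\eta. \tag{3}$$

### 3.1 Analysis of the pool

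*Proof of Lemma 3.1.* Let $E_t$ be the weight of the entries up to time $t$, and put $\eta_s=0$ for steps without a query. We construct states $O_t$, contained in the pool after step $t$, such that
$$E_t+V_t(O_t)\le\mathrm{OPT}+\sum_{s\le t}\eta_s .$$
For $t=T$, this is the claim. Let $O_0$ be the starting cache.

At step $t$, let $O'$ result from $O_{t-1}$ by an optimal lazy move. Then $r_t\in O'\subseteq S$. If $r_t$ is an entry, it was not in $O_{t-1}$, so this move costs $w_{r_t}$. Hence
$$E_t+V_t(O')\le E_{t-1}+V_{t-1}(O_{t-1}).$$
If there is no query, or its answer is outside $O'$, set $O_t=O'$.

Otherwise, a query about some $X$ returns $p\in O'$. Apply Lemma 2.3 to $X'=X-p+r_t$ and $O'$. It gives $q\in X'\setminus O'$, so $q\ne r_t$, with
$$V_t(X-q+r_t)+V_t(O'-p+q)\le V_t(X')+V_t(O').$$
By (2), $V_t(X-q+r_t)\ge V_t(X')-\eta_t$. Thus $O_t=O'-p+q$ lies in the new pool and satisfies $V_t(O_t)\le V_t(O')+\eta_t$. ∎

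### 3.2 Deterministic fallback

The deterministic fallback rule evicts a lightest page of $C$. We also make one correction after the last step of each window. If a heaviest page of $S\setminus C$ is strictly heavier than a lightest page of $C$, we swap the two.

*Proof of Theorem 1.1.* With unit weights, there are no corrections. Each window costs at most $a$, and (3) gives the result.

For general weights, call a cached page *exceptional* if some page of $S\setminus C$ is strictly heavier. We claim that there is no exceptional page when a window starts, and at most one inside a window. This follows by induction:

- After the first step of a window, only the newly loaded page can be exceptional.
- An exceptional page, being unique, is the lightest in $C$. A fallback eviction thus removes it if it exists, and again only the newly loaded page can be exceptional.
- The correction replaces the exceptional page by a heaviest page of $S\setminus C$, leaving none. Nothing then changes until the next window.

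Let $p_1,p_2,\dots$ be the answers. Between the evictions of $p_j$ and $p_{j+1}$, there are at most $a-1$ fallback evictions and one correction. Each evicts a lightest page of a $k$-subset of $S$. Its weight is therefore at most the $k$th largest weight in $S$.

This quantity does not decrease between queries. When the next window starts, $C$ consists of $k$ heaviest pages of $S$, so the quantity is at most $w_{p_{j+1}}$. The total evicted weight is thus at most
$$(a+1)\sum_j w_{p_j}+a\,w_{\max}.$$

Every deleted page was in the initial pool or has entered it. By Lemma 3.1, $\sum_jw_{p_j}\le\mathrm{OPT}+\eta+k\,w_{\max}$. Finally, the loaded weight exceeds the evicted weight by at most $k\,w_{\max}$. ∎

### 3.3 Randomized fallback

We simulate a lazy randomized algorithm $B$ which uses no predictions. Let $B_t$ be its cache after step $t$. The fallback rule evicts any page of $C\setminus B_t$. Such a page exists because $r_t\in B_t\setminus C$.

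The oracle sees our cache and influences where the windows fall. The windows may therefore be correlated with the page faults of $B$. We need a bound which holds for all placements at once.

**Lemma 3.2.** *There is a lazy randomized algorithm $B$ with the following property. For every request sequence, there is a random variable $Z$ with $\mathbb E[Z]\le(\ln a+3)\,\mathrm{OPT}$ such that, for every $N$, any $N$ disjoint intervals of at most $a$ steps contain at most $N+Z$ page faults of $B$.*

*Proof of Theorem 1.2.* Consider a page fault of Algorithm 1 which is not an entry. The page was last evicted by the fallback rule, at a time when $B$ did not hold it. It has not been requested since, so $B$ has a page fault too.

All our page faults lie in the windows. By Lemma 3.2 and (3), our cost is at most
$$\#\text{entries}+\#\text{queries}+Z\le2(\mathrm{OPT}+\eta)+Z.$$
Taking expectations proves the theorem. ∎

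**Algorithm $B$.** We maintain a family $\mathcal M_t$ of caches, where $\mathcal M_0$ contains only the starting cache. Step $t$ is *forced* if no member of $\mathcal M_{t-1}$ contains $r_t$. Define
$$\mathcal M_t=\begin{cases}\{X-p+r_t: X\in\mathcal M_{t-1},\ p\in X\}&\text{if $t$ is forced,}\\ \{X\in\mathcal M_{t-1}: r_t\in X\}&\text{otherwise.}\end{cases}$$
Each $\mathcal M_t$ is the family of bases of a matroid. The first update is a truncation and the second a contraction, in both cases followed by adding $r_t$ to every base.

Every page has an independent uniform *priority* in $[0,1]$, which is redrawn whenever the page is requested. The cache $B_t$ is the base of $\mathcal M_t$ with the largest total priority. We ignore ties, which have probability zero. By the greedy characterization of optimal bases, $B_t$ consists of the pages not spanned by the pages of higher priority.

**Lemma 3.3.** *There are at most $\mathrm{OPT}$ forced steps.*

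*Proof.* Let $O$ be the cache of an optimal algorithm, and consider $\min_{X\in\mathcal M}|O\setminus X|$. This quantity starts at zero and increases by at most one per page loaded into $O$. Now update $\mathcal M$, with $r_t\in O$.

In an unforced step, $\{r_t\}$ extends to a maximum independent subset of $O$, and then to a base. So some closest base contains $r_t$, and the quantity is unchanged. In a forced step, take a closest base $X$ and replace a page of $X\setminus O$ by $r_t$. This decreases the quantity by one. ∎

In a forced step, the greedy characterization shows that $B$ evicts only its page of lowest priority. For an unforced step $t$, let $U_t$ be the priority of $r_t$ before it is redrawn. Let $\theta_t$ be the largest $u$ such that, in $\mathcal M_{t-1}$, the other pages of priority at least $u$ span $r_t$. If there is no such $u$, put $\theta_t=0$. Then $\theta_t$ is a nondecreasing function of the current priorities of the pages other than $r_t$.

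**Lemma 3.4.** *In an unforced step, $B$ has a page fault exactly when $U_t<\theta_t$. It then evicts one page, of priority $\theta_t$. Otherwise, its cache is unchanged.*

*Proof.* The first claim is the greedy characterization. The last holds because $B_t$ is the best base of $\mathcal M_{t-1}$ containing $r_t$.

Suppose that $\theta_t>0$, so some base avoids $r_t$, and write $B_t=K+r_t$. No page of $K$ is spanned by $r_t$ together with the pages of higher priority. Hence $K$ is contained in the best base avoiding $r_t$, which has the form $K+z$. The cache $B_{t-1}$ is the better of $K+r_t$ and $K+z$. Neither $K$ nor $z$ depends on $U_t$, so the priority of $z$ is the threshold $\theta_t$. ∎

*Proof of Lemma 3.2.* We have shown that $B$ is lazy. Call a page fault in an unforced step *low* if $U_t<1/a$, and *high* otherwise. A *close pair* consists of two low faults less than $a$ steps apart. Define
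$$Z=\#\text{forced steps}+\#\text{high faults}+\#\text{close pairs}.$$
An interval of at most $a$ steps with $n$ low faults contains at least $n-1$ close pairs. This proves the bound $N+Z$, and it remains to estimate $\mathbb E[Z]$.

Below, sums range over the unforced steps, which depend only on the request sequence. Put $\mu_t=\min\{\theta_t,1/a\}$. The expected number of high faults is $\sum_t\mathbb E(\theta_t-1/a)^+$.

Consider unforced steps $s<t$. The variable $U_s$ is discarded at step $s$, so it is independent of $(\mu_s,\mu_t,U_t)$. Therefore
$$\Pr[\text{low faults at $s$ and $t$}]=\mathbb E\big[\mu_s\mathbf 1\{U_t<\mu_t\}\big]\le\mathbb E[\mu_s\mu_t]\le\tfrac12\mathbb E[\mu_s^2+\mu_t^2].$$
For the first inequality, condition on all priorities ever drawn except $U_t$. Then $\mu_t$ is fixed, $\mu_s$ is nondecreasing in $U_t$, and the indicator is nonincreasing in $U_t$. Their covariance is thus nonpositive. Summing over pairs, the expected number of close pairs is at most $a\sum_t\mathbb E[\mu_t^2]$.

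We bound both sums with one potential. Let
$$\phi(u)=\ln\frac1{\max\{u,1/a\}}+2(1-au)^+ ,$$
so that $0\le\phi\le\ln a+2$ on $[0,1]$. Let $\Phi_t$ be the sum of $\phi(\text{priority of }p)$ over the pages $p\notin B_t$ that belong to some base of $\mathcal M_t$. Then $\Phi_0=0$ and $\Phi_T\ge0$.

The only page which can join this sum in a step is the page evicted by $B$. So a forced step increases $\Phi$ by at most $\ln a+2$. By Lemma 3.4, an unforced step decreases it by at least $\mathbf 1\{U_t<\theta_t\}(\phi(U_t)-\phi(\theta_t))$. Given $\theta_t$, the expectation of this quantity is
$$\int_0^{\theta_t}\big(\phi(u)-\phi(\theta_t)\big)\,du=\int_0^{\theta_t}-u\,\phi'(u)\,du=a\mu_t^2+(\theta_t-1/a)^+ .$$
By Lemma 3.3, the expected number of high faults and close pairs together is at most $(\ln a+2)\,\mathrm{OPT}$. The forced steps add at most $\mathrm{OPT}$. ∎

## 4 General MTS

In a general MTS, we have no exchange lemma. Instead, we keep an *anchor* $q$ which moves only on the oracle's advice, and we undo all other moves. Initially, $q=x_0$.

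> **Algorithm 2** (one cycle, with anchor $q$).
> 1. At each step, until a query has been made, query about $q$ with probability $1/a$. Let $\tau$ be the time of the query and $y$ its answer.
> 2. Serve each step $t\le\tau+a-1$ of the cycle at a state $z$ minimizing $d(q,z)+\ell_t(z)$, and then return to $q$.
> 3. After step $\tau+a-1$, move to $y$ and start a new cycle with anchor $y$.

For $k$-server, if $r_\tau\in q$, we take $y=q$ without calling the oracle. The answer is used only at the end of its window, so the algorithm also works if answers arrive $a-1$ steps late.

*Proof of Theorem 1.5.* Consider a cycle starting at step $s$ with anchor $q$. Let $c=d(q,y)+\ell_\tau(y)$, or $c=0$ if the input ends before the query. If $\tau\le T$, then Observation 2.1 and (1) give
$$V_{s-1}(q)\ge V_{\tau-1}(q)=c+V_\tau(y)-\eta_\tau\ge c+V_{\tau+a-1}(y)-\eta_\tau .$$
These inequalities telescope, so the sum of $c$ over all cycles is at most $\mathrm{OPT}+\eta$.

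Now condition on the execution before the cycle, and let $g_t=\min_z\{d(q,z)+\ell_t(z)\}$. Serving step $t$ costs at most $2g_t$, and $g_\tau\le c$. A step $t\ge s$ belongs to the cycle exactly when $\tau\ge t-a+1$. For $a\ge2$, we have
$$\Pr[\tau\ge t-a+1]\le(1-1/a)^{t-s-(a-1)}\le ea\,\Pr[\tau=t].$$
For $a=1$, the inequality between the outer terms is immediate. The expected cost of line 2 is thus at most $2ea\sum_{t=s}^T\Pr[\tau=t]\,g_t\le2ea\,\mathbb E[c]$. Line 3 costs at most $c$. Summing over the cycles completes the proof. ∎

## 5 Conclusions

With well-separated queries, a FitF oracle gives guarantees independent of the size of the state space. Randomization improves them exponentially for caching and only by a constant factor for weighted caching. For $k$-server, it is necessary.

Our lower bounds concern consistency, and we do not claim that the dependence on $\eta$ is optimal. We also leave open the lower-order term for randomized caching, the exact constants for weighted caching, and the randomized consistency of $k$-server when $a\gg\log k$.

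## 6 Lower bounds

The universe of pages is infinite. Against a deterministic algorithm, a *fresh* page is one not used before by the algorithm, its queries, or the construction.

For randomized bounds, we use Yao's principle and fix a deterministic algorithm. We may assume it is lazy, since its queries need not concern its own cache. Fresh pages are then drawn at random from a sufficiently large set. For a fixed input length, the probability that the algorithm names one before we introduce it can be made arbitrarily small. All costs are bounded, so we disregard this event.

### 6.1 Caching

In both constructions, every answer is a dead page, and hence also a correct FitF answer in the original sense.

*Proof of Theorem 1.3, deterministic part.* A phase starts with a set $O$ of $k$ pages, initially the starting cache. We request a fresh page $f$. We then repeatedly request a page of $O+f$ which is missing from the algorithm's cache. The phase ends after $k$ requests or after a step with a query, whichever comes first.

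Some $p\in O$ was not requested in the phase. We never request it again, and the next phase starts with $O-p+f$. An offline algorithm pays one per phase, while the online algorithm pays for every request.

A queried set either contains a page outside $O+f$, or equals $O+f-r_t$ and contains $p$. In both cases, we answer with a dead page.

Cut the sequence after each query. A piece of length $n$ contains $\lceil n/k\rceil$ phases, and all pieces except the first and last have $n\ge a$. For such $n$, we have $n/\lceil n/k\rceil\ge\min\{a,(k+1)/2\}$. Shorter pieces affect only the additive constant. ∎

The randomized part uses phases with many fresh pages, as in Rohatgi (2020). We make the phases so short that the oracle can identify few of the dead pages.

*Proof of Theorem 1.3, randomized part.* Let $b$ be large, $\delta=1/\ln b$, and $c=\lceil k\ln^4b/b\rceil$. Put $u_0=k$ and $u_j=\lfloor(1-\delta)u_{j-1}\rfloor$, and let $J$ be the last index with $u_J\ge3c$. Then
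$$J\le\ln^2b,\qquad u_J\le6c,\qquad u_j/u_{j-1}\ge1-2\delta\quad(1\le j\le J).$$

A phase starts with a set $O$ of $k$ pages and a set $F$ of $c$ fresh pages. Order $O$ uniformly at random. Let $U_j$ consist of its first $u_j$ pages, and $D$ of its first $c$ pages. Round $j=0,\dots,J$ requests all pages of $F\cup(O\setminus U_j)$, sorted by name. The next phase starts with $(O\cup F)\setminus D$. The pages of $D$ are dead, and the offline cost is at most $c$ per phase.

If a queried set $X$ has a page outside $O\cup F$, we return it. Otherwise, $X$ omits exactly $c$ pages of $O\cup F$, including $r_t\notin D$. So $X$ intersects $D$, and we return the first page of $X\cap D$ in the random order.

We give the algorithm extra information. It learns $F$ at the start of the phase and $U_j$ at the start of round $j$. With each answer from $D$, we *disclose* the prefix of the order ending at that answer. Given everything the algorithm knows, the undisclosed pages of $U_j$ remain uniformly ordered.

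There are always at least $2c$ such pages, and at most $c$ of them lie outside $X$. Each query therefore discloses at most two new pages in expectation. A round has at most $k$ requests, so the number $\rho$ of pages disclosed in a phase satisfies
$$\mathbb E[\rho]\le2\big((J+1)k/a+1\big)\le2(\ln^2b+2)\,k/b\le\delta c .$$

After round $j-1$, the cache misses at least $c-\rho$ undisclosed pages of $O\cup F$. Each undisclosed page is requested in round $j$ with conditional probability at least $1-u_j/u_{j-1}$. Using $1-z\ge z\ln(1/z)$, the expected cost of the phase is at least
$$(1-\delta)c\sum_{j=1}^J\Big(1-\frac{u_j}{u_{j-1}}\Big)\ge(1-3\delta)\,c\ln\frac k{6c}=c\big(\ln b-O(\ln\ln b)\big).$$
Repeating the phases proves the bound. ∎

### 6.2 Weighted caching

We let light pages die slightly faster than the oracle can name them. The oracle then almost always has a correct answer which says nothing about the heavy pages.

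*Proof of Theorem 1.4.* Decreasing $a$ only helps the algorithm, and the claim is trivial for bounded $a$ or $k$. So assume that $k$ is large and $6\le a\le\log_2k$. Put
$$m=\lceil\sqrt k\rceil,\qquad R=\Big\lfloor\log_2\frac{k-m}m\Big\rfloor=\Theta(\log k).$$
There are $k-m$ *heavy* pages of weight $k$. All other pages are *light* and have weight 1. The starting cache contains all heavy pages.

**Request sequence.** The input consists of independent epochs. An epoch has $2m$ slots, each initially holding a fresh light page. A *pass* requests the pages of all slots in order. With each such request, we toss a hidden coin with heads probability $6/a$. On heads, the page is never requested again, and its slot receives a fresh page.

Let $U_0$ be a fixed set of $m2^R$ heavy pages, and let $U_j$ be a uniformly random half of $U_{j-1}$. Stage $j=1,\dots,R$ begins with $k$ passes. It then requests every heavy page outside $U_j$, following each of these requests by a pass.

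The epoch ends with a *reset*. Let $K$ consist of all heavy pages and $m$ fresh light pages. The reset has $2k^2+1$ rounds, each requesting all of $K$.

From any state before the reset, every optimal solution holds $K$ at some moment of the reset. Otherwise, it pays in every round, whereas moving to $K$ and back costs at most $2k^2$. We may also assume that it keeps $K$ until the reset ends. Hence the correct answers before the reset are determined by the current epoch.

**Offline cost.** During the stages, hold the $2m$ pages of the slots and all heavy pages outside $U_R$. A stage has at most $2k$ passes, so an epoch has at most $4mkR$ coins. Including the reset, its expected cost is at most
$$3m+mk+24mkR/a\le mk(2+24R/a). \tag{4}$$

**The oracle.** During the reset, a queried set contains a page outside $K$. This page is light and dead, and we return it.

During the stages, call the most recently requested page of each slot *pending*. Every queried set contains at least $m$ light pages. If one of them is not pending, it is dead and we return it. Otherwise, we go through these pages in a fixed order and disclose the coins of their latest requests. We stop at the first heads and return that page. All these answers are correct by Observation 2.2.

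If we find no heads, we say that the oracle *fails*. From then until the reset, it gives any correct answers determined by the current epoch.

To bound the probability of a failure, list the coins in order of first disclosure, padding the list with independent coins. An undisclosed coin of the latest request in a slot has not yet affected the execution. The list is therefore an i.i.d. sequence.

At the first failure, at least $m$ disclosed coins belong to requests from the last $2m+1$ steps. So the $m$ most recently disclosed coins were all disclosed during these steps. These steps contain at most $2m/a+1\le3m/a$ queries, and each query discloses at most one heads. Thus some $m$ consecutive coins of the list contain at most half their expected number of heads. By the Chernoff bound and a union bound, this has probability at most
$$4mkR\cdot e^{-3m/(4a)}\le\tfrac12 .$$

**Online cost.** Consider the first $k$ passes of stage $j$. There are two cases.

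- At the start of each pass, at most $m/2$ heavy pages are missing. The cache then has at most $3m/2$ light pages, so each pass costs at least $m/2$. The stage costs at least $mk/2$.
- There is a first pass at whose start more than $m/2$ heavy pages are missing, and the oracle has not failed earlier in the epoch. Given the execution up to that moment, $U_j$ is still a uniformly random half of $U_{j-1}$. Each missing heavy page is thus requested in this stage with probability at least $1/2$. The conditional expected cost is at least $mk/4$.

These cases are disjoint, and one of them occurs whenever the epoch has no failure. The expected cost of an epoch is therefore at least $mkR/8$. By (4), the consistency is at least
$$\frac{R}{8(2+24R/a)}=\Omega(\min\{a,\log k\}).$$

On the star, total costs change by at most an additive $k^2$. The reset argument is the same, and Observation 2.2 still applies because the dead pages we return are light. ∎

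### 6.3 $k$-server

We use two distant clusters. Cheap requests in one cluster force the algorithm to query. Immediately after each query, we issue an expensive request in the other.

Let $m=\lfloor k/2\rfloor$, let $W$ be a large integer, and put $D=W^2$. The metric has two infinite clusters $L$ and $H$. Distances are $1$ within $L$, $W$ within $H$, and $D$ between the clusters. Put $w_p=1$ for $p\in L$ and $w_p=W$ for $p\in H$.

The *quotas* of the clusters are $k_L=m$ and $k_H=k-m$. A state is *balanced* if it meets both quotas. We start in a balanced state.

Our input will come with balanced states $O_0,O_1,\dots$, where $O_0$ is the starting state and $r_t\in O_t$. Only fresh points enter these states, so a point which leaves never returns. A *sweep* has $kD+1$ rounds, each requesting all points of the current state $O_t$. The input will end with a sweep.

**Lemma 6.1.** *Consider a query about $X$ at a time $t$ before the final sweep. A dead point $p\in X$ is a correct answer if it lies in the cluster of $r_t$, or if $X$ is below the quota of that cluster.*

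*Proof.* Let $s\in\{t-1,t\}$, and let $Y$ be a state none of whose points enters the sequence $(O_i)$ after time $t$. We claim that
$$V_s(Y)=\sum_{\substack{z\notin Y\\ z\text{ requested after }s}}w_z+(D-1)\big(k_L-|Y\cap L|\big)^++(D-W)\big(k_H-|Y\cap H|\big)^+. \tag{5}$$

A move to $z$ costs $w_z$, plus a surcharge $D-w_z$ if it crosses between the clusters. Every solution enters each point in the sum. If it is ever balanced, it also pays the last two terms as surcharges. Otherwise, it re-enters a point in every round of the final sweep after the first. This costs an additional $kD$, which is at least those two terms.

Conversely, serve each uncovered request $r_i$ from a point outside $O_i$, choosing the same cluster if possible. The vacated point is dead, so only points in the sum are entered, each once. A server crosses only when the cluster of $r_i$ is below its quota. This proves (5).

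Points entering after time $t$ are fresh, so (5) applies to $X$ and to $X-p+r_t$. In both cases of the lemma, it gives $V_{t-1}(X)-V_t(X-p+r_t)=d(p,r_t)$. ∎

*Proof of Theorem 1.6.* In each cluster, we keep a *current set* whose size is the quota, and we use phases as in Section 6.1. A phase first requests a fresh point $f$. Each later request is to $f$ or to a point of the current set, and is uncovered by the algorithm whenever possible.

A phase ends after $m$ requests, unless we end it earlier. Some point of the current set was then not requested, and we replace it by $f$. In the states $O_t$, this replacement takes effect at the first request of the phase.

**Request sequence.** An epoch begins with a sweep. We then run consecutive phases in $L$. Whenever the algorithm queries at one of their requests, we do the following.

1. End the phase in $L$ and replace the whole current set of $L$ by fresh points, effective from the next step.
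2. In the next step, issue one request in $H$. All such requests of the epoch form a single phase.

The epoch ends, together with any open phases, once we have issued $m$ requests in $H$ or $W^2$ requests in $L$ after the sweep. After many epochs, we append the final sweep.

**The oracle.** We check that Lemma 6.1 always supplies a correct answer.

- During a sweep, we return a point of $X\setminus O_t$, in the cluster of $r_t$ if possible. If this is impossible, $X$ is below the quota of that cluster.
- During a phase in $L$, item 1 makes every point of $X\cap L$ dead, and we return one of them. If $X\cap L=\emptyset$, then $X$ has $k>k_H+1$ points in $H$. One of them is neither in the current set of $H$ nor the fresh point of its phase. It is dead, and we return it.
- The requests of a phase in $H$ fall in blind steps, because $a\ge2$.

In the final sweep, the input is fully determined, and we give any correct answers.

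**Costs.** Suppose an epoch has $n\le W^2$ requests in $L$ after its sweep. At most $m$ of them have a query, so there are at most $n/m+m+1$ phases in $L$. The offline solution $(O_t)$ therefore pays at most
$$W+n/m+m^2+m+1 .$$

If the algorithm moves a server between the clusters, it pays at least $D=W^2$. If it stays unbalanced, the sweep alone costs at least $W^2$. Otherwise, it stays balanced, and every request after the sweep is uncovered. It then pays at least $n+mW$ or at least $W^2$, depending on how the epoch ends.

In every case, its cost is at least $m(1-O(m^2/W))$ times the offline bound. Taking $W$ large and then letting the number of epochs grow proves the theorem. ∎
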